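\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ff}{\mathbb{F}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\dual}{\mathcal{C}^{\perp}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{{\bar S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}

\title{Worst-Case Stopping Redundancy of Binary Linear Codes:
the Order of the Exponent in the Gilbert--Varshamov Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stopping redundancy $\rho(\code)$ of a binary linear $[n,k,d]$ code is the least number of rows in a parity-check matrix that has no stopping set of size below $d$. The probabilistic bounds of Han, Siegel and Vardy, and their refinement by Yakimenka and Skachek, draw rows uniformly from the dual code and grow like $2^d$. We use two non-uniform distributions instead. For every code with $4\le d<n/2$ and $\eps=1-2d/n$, we prove
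\[
\log_2\rho(\code)=O\Big(\frac{\min\{k,d\}}{\log_2(2/\eps)}+\log n\Big).
\]
If $k\ge2$ and $(n,k,d)$ satisfies the Gilbert--Varshamov condition with one bit to spare, then some $[n,k,d]$ code attains this order, up to an additive $O(\log n)$. The bounds are sharper at the two ends of the range. As $\eps\to0$, we get $\log_2\rho(\code)\le(1+o(1))k/\log_2(1/\eps)+O(\log n)$, and duals of BCH codes show that the coefficient $1$ is best possible. We also prove $\rho(\code)\le n-k+O\big(2^de^{-\frac13\sqrt{d^3/n}}\log n\big)$. For $n\ge64d$, this saving in the exponent is optimal up to a factor $O(\sqrt{\log(n/d)})$ and an additive $O(\log n)$. For the $[48,24,12]$ quadratic residue code, the earlier bound $2543$ is lowered to $394$.
\end{abstract}

\section{Introduction}

Iterative decoding on the binary erasure channel gets stuck exactly when the remaining erasures form a \emph{stopping set}~\cite{di}. Which sets have this property depends on the parity-check matrix, and the small ones can be removed by appending linearly dependent rows. Every row is a check that the decoder must evaluate, so one would like to know how many rows are needed.

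Let $\code$ be a binary linear $[n,k,d]$ code, and put $r=n-k$. A parity-check matrix of $\code$ is any matrix whose rows span the dual code $\dual$.

\begin{define}
A vector \emph{covers} a set $S$ of coordinates if it has exactly one nonzero entry in $S$. A nonempty set that is covered by no row of a matrix is a \emph{stopping set} of that matrix.
\end{define}

\begin{define}[\cite{sv,hehn}]
For $l\le d$, let $\rho_l(\code)$ be the least number of rows in a parity-check matrix of $\code$ without stopping sets of size less than $l$. The \emph{stopping redundancy} of $\code$ is $\rho(\code)=\rho_d(\code)$.
\end{define}

Schwartz and Vardy~\cite{sv} gave the first general upper and lower bounds. Probabilistic upper bounds followed in~\cite{hs,ht,hehn,hsv}. Yakimenka and Skachek~\cite[Thm.~1]{ys} improved on~\cite{hsv} by fixing some rows before drawing the others, and a restriction on the parameters was later removed in~\cite[Thm.~1]{ysbk}. These are the strongest published general bounds that we know of. Their random rows are uniform, so each row covers a given set of size $d-1$ with probability about $(d-1)2^{-(d-1)}$. For $d\le n/2$ the bounds therefore equal $2^d$ up to a factor polynomial in $n$, unless the fixed rows are known to cover almost all sets.

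In this work we show that every dual code carries two other distributions with a guaranteed covering probability. Assume $4\le d<n/2$, write $\eps=1-2d/n$, and let $\log$ denote the binary logarithm. The results are as follows.
\begin{enumerate}
\item Every code satisfies $\log\rho(\code)\le10\Lambda+O(\log n)$, where $\Lambda=\min\{k,d\}/\log(2/\eps)$. Under the Gilbert--Varshamov condition~\eqref{eq:gv} below, some $[n,k,d]$ code has $\log\rho(\code)\ge\Omega(\Lambda)-O(\log n)$ (Theorem~\ref{thm:order}).
\item As $\eps\to0$, every code satisfies $\log\rho(\code)\le(1+o(1))k/\log(1/\eps)+O(\log n)$ (Corollary~\ref{cor:k}), whereas uniform rows give an exponent close to $n/2$. The coefficient $1$ is attained by duals of BCH codes (Theorem~\ref{thm:bch}).
\item Every code satisfies $\log\rho(\code)\le d-\frac13\sqrt{d^3/n}+O(\log n)$ (Corollary~\ref{cor:d}). For $n\ge64d$, some code of length $n$ and distance $d$ has $\log\rho(\code)\ge d-O\big(\sqrt{(d^3/n)\log(n/d)}+\log d\big)$ (Corollary~\ref{cor:high}).
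\end{enumerate}
The constants in the first result are far apart, and we do not close the logarithmic gap in the third.

Several ingredients are known. The scheme of fixed rows, random rows and a final correction is that of~\cite{hs,hsv,ys}. The advantage of low-weight rows was pointed out in~\cite{hehn,ys}. Weighting a dual code by the square of a low-degree polynomial belongs to the linear programming method, as used for the covering radius by Tiet\"av\"ainen~\cite{tiet}; see also~\cite{ns}. The quantity $k/\log(1/\eps)$ comes from Chung's eigenvalue bound on the diameter of a graph~\cite{chung}. Our lower bounds rest on the counting argument of~\cite[Thm.~5]{sv}, which already gave exponential lower bounds when both the code and its dual are asymptotically good~\cite[Cor.~6]{sv}.

The new step is the analysis for sets of size up to $d-1$. Such a set uses up the whole strength of $\dual$ as an orthogonal array, and so the codewords of $\code$ that lie mostly inside it have to be controlled.

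\section{General Theorem}
\label{sec:general}

Since $\rho(\code)=r$ for $d\le3$~\cite[Thm.~3]{sv}, we assume $d\ge4$ throughout. All implied constants are absolute, and $0^0=1$. An \emph{$i$-set} is a set $S$ of $i$ coordinates. We write $\bS$ for its complement, $h_S$ for the restriction of a vector $h$ to $S$, and $e_x$ for the unit vector at position $x$. For $c\in\code$, put
\[
\lambda_S(c)=1-\frac{2\wt(c_\bS)}{n-|S|}\,.
\]

A real function on a binary cube has a Fourier expansion $g=\sum_u\hat g(u)\chi_u$, where $\chi_u(y)=(-1)^{u\cdot y}$. Its \emph{degree} is the largest weight of a vector $u$ with $\hat g(u)\ne0$. For $0\le\theta<1$, the noise operator is
\[
N_\theta g=\sum_u\theta^{\wt(u)}\hat g(u)\chi_u .
\]
Equivalently, $N_\theta g(y)$ is the mean of $g(y+z)$, where the entries of $z$ are independent and equal to $1$ with probability $(1-\theta)/2$. We use the Poisson summation formula
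\begin{equation}
\label{eq:poisson}
2^{-r}\sum_{h\in\dual}F(h)=\sum_{c\in\code}\hat F(c).
\end{equation}

\begin{lemma}
\label{lm:identity}
Let $S$ be an $i$-set, $x\in S$, and let $g$ be a real function on $\ff_2^{\bS}$. Then
\[
2^{i-r}\sum_{h\in\dual:\ h_S=e_x}g(h_\bS)=\sum_{c\in\code}(-1)^{c_x}\hat g(c_\bS).
\]
\end{lemma}
\begin{IEEEproof}
Let $F(h)=g(h_\bS)$ if $h_S=e_x$, and $F(h)=0$ otherwise. Then $\hat F(c)=2^{-i}(-1)^{c_x}\hat g(c_\bS)$. Apply~\eqref{eq:poisson}.
\end{IEEEproof}

The terms with $c\ne0$ might cancel the term $c=0$. The next lemma shows that noise prevents this for squares of low degree.

\begin{lemma}
\label{lm:key}
Let $S$ be an $i$-set with $1\le i<d$. Let $p$ be a real function on $\ff_2^\bS$ of degree at most $D$, where $4D\le2d-i$, and let $g=N_\theta(p^2)$. Then
\[
2^{i-r}\sum_{h\in\dual:\ h\text{ covers }S}g(h_\bS)\ \ge\ (1-\theta)\,i\,\hat g(0).
\]
\end{lemma}
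\begin{IEEEproof}
Let $\mathcal A$ consist of the nonzero $c\in\code$ with $\wt(c_\bS)\le2D$. For $c\in\mathcal A$ we have $\wt(c_\bS)\ge1$, because $i<d$. Moreover,
\[
a_c\triangleq2\wt(c_S)-i\ge2(d-2D)-i\ge0 .
\]
Summing Lemma~\ref{lm:identity} over $x\in S$, we see that every $F$ of degree at most $2D$ satisfies
\begin{equation}
\label{eq:summed}
2^{i-r}\sum_{h\in\dual:\ h\text{ covers }S}F(h_\bS)=i\hat F(0)-\sum_{c\in\mathcal A}a_c\hat F(c_\bS).
\end{equation}

Take $F=\big(\sum_u|\hat p(u)|\chi_u\big)^2$. The left side of~\eqref{eq:summed} is nonnegative, and hence $\sum_{c\in\mathcal A}a_c\hat F(c_\bS)\le i\hat F(0)$. Expanding the squares gives $\hat g(0)=\hat F(0)$ and $|\hat g(v)|\le\theta^{\wt(v)}\hat F(v)$ for all $v$. Therefore
\[
\sum_{c\in\mathcal A}a_c\hat g(c_\bS)\le\theta\sum_{c\in\mathcal A}a_c\hat F(c_\bS)\le\theta\,i\,\hat g(0).
\]
Now apply~\eqref{eq:summed} to $g$.
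\end{IEEEproof}

We can now state the main theorem. It has the shape of~\cite[Thm.~1]{ys}, with the uniform covering probability $i2^{-i}$ replaced by $iq_i$.

\begin{theorem}
\label{thm:main}
Let $4\le l\le d$ and $s=l-1$. Define $q_1,\dots,q_s$ in either of the following ways.

\emph{(A)} Choose an integer $D$ with $0\le D\le(2d-s)/4$ and a real number $0\le\theta<1$. Put $q_i=(1-\theta)2^{-i}\Gamma_i$, where
\[
\Gamma_i=\sum_{j=0}^{D}\Big(1-\frac{4j}{i}\Big)\theta^{2j}\binom{i}{2j}\binom{2j}{j}\frac{\binom{n-2j}{D-j}}{\binom nD}\,.
\]

\emph{(B)} Choose an integer $T\ge0$ and a number $B$ such that $\sum_{c\in\code}|\lambda_S(c)|^T\le B$ whenever $0\le|S|\le s$. Put
\[
q_i=\frac{(1-i/n)^T}{2n^4B^2}\,.
\]

Suppose that $\tau\ge0$ given words of $\dual$ span a space of dimension $r_0$ and leave at most $u_i$ of the $i$-sets uncovered, $3\le i\le s$. Then
\begin{equation}
\label{eq:main}
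\rho_l(\code)\le\tau+r-r_0+\min_{t\ge0}\Big\{t+\Big\lfloor\sum_{i=3}^{s}u_i(1-iq_i)^t\Big\rfloor\Big\}.
\end{equation}
In particular,
\begin{equation}
\label{eq:simple}
\rho_l(\code)\le r+\frac{2\ln(2n)}{q_s}\,.
\end{equation}
\end{theorem}

\begin{IEEEproof}
In Steps 2 and 3 we establish the following property in cases (A) and (B), respectively.
\begin{itemize}
\item[$(*)$] We have $q_1\ge\dots\ge q_s>0$, and there is a random word $h\in\dual$ that covers each $i$-set, $1\le i\le s$, with probability at least $iq_i$.
\end{itemize}

\textit{Step 1: $(*)$ implies the bounds.} Append $t$ independent copies of $h$ to the given words. By linearity of expectation, some outcome leaves at most $\lfloor\sum_iu_i(1-iq_i)^t\rfloor$ sets of sizes $3,\dots,s$ uncovered. Each of them can be covered by one more dual codeword, since any $d-1$ columns of a parity-check matrix are linearly independent. At most $r-r_0$ further rows bring the rank to $r$. The columns are then nonzero and distinct, so the $1$-sets and $2$-sets are covered too. This proves~\eqref{eq:main}.

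For~\eqref{eq:simple}, take $\tau=0$, $u_i=\binom ni$ and $t=\lceil\ln(2n)/q_s\rceil\le2\ln(2n)/q_s$. The sum in~\eqref{eq:main} is then at most $\sum_{i\ge3}(ne^{-tq_s})^i<1$.

\textit{Step 2: case (A).} Let $K_D=\sum_{\wt(u)=D}\chi_u$ be the Krawtchouk function on $\ff_2^n$, and let $f=N_\theta(K_D^2)$. The function $f$ is positive and depends only on the weight of its argument. By counting pairs of vectors of weight $D$ with sum $v$, we find
\begin{equation}
\label{eq:fhat}
\hat f(v)=\theta^{2j}\binom{2j}{j}\binom{n-2j}{D-j}\qquad\text{if }\wt(v)=2j\le2D,
\end{equation}
and $\hat f(v)=0$ otherwise.

Draw $h$ from $\dual$ and $Y$ from $\ff_2^n$, each with probability proportional to $f$. Since $2D<d$, formula~\eqref{eq:poisson} gives $\sum_{h\in\dual}f(h)=2^r\hat f(0)$.

Fix an $i$-set $S$. For $x\in S$, let $g(y)$ be the value of $f$ at the vector that equals $e_x$ on $S$ and $y$ on $\bS$. By symmetry, $g$ does not depend on $x$. Conditioning on the noise inside $S$ shows that $g$ is a convex combination of the functions $N_\theta(p_v^2)$, where $p_v(y)=K_D(v,y)$ and $v\in\ff_2^S$. Each $p_v$ has degree at most $D$. The inequality of Lemma~\ref{lm:key} is linear in $g$, so
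\[
\prob\{h\text{ covers }S\}\ge(1-\theta)\,i\,\frac{2^{-i}\hat g(0)}{\hat f(0)}=(1-\theta)\,i\,\prob\{Y_S=e_x\}.
\]
Expanding the indicator of $\{Y_S=e_x\}$ in characters and summing over $x\in S$, we get from~\eqref{eq:fhat}
\[
i\,\prob\{Y_S=e_x\}=2^{-i}\sum_{v:\ v_\bS=0}\big(i-2\wt(v)\big)\frac{\hat f(v)}{\hat f(0)}=i\,2^{-i}\Gamma_i .
\]
Thus
\begin{equation}
\label{eq:qprob}
q_i=(1-\theta)\,\prob\{Y_S=e_x\}.
\end{equation}
This is positive and does not increase when $S$ is enlarged, so $(*)$ holds.

\textit{Step 3: case (B).} The term $c=0$ shows that $B\ge1$. Put $\theta=(nB)^{-4/d}$ and $\gamma=(1-\theta)/2$. As $4\le d\le n$, we have $\theta\le e^{-4/n}$, and so $1-\theta\ge4/(n+4)\ge2/n$.

Let $W$ be the sum of $T$ uniformly random unit vectors and a vector $z$ whose entries equal $1$ with probability $\gamma$, all choices being independent. The indicator of $\dual$ is $2^{-k}\sum_{c\in\code}\chi_c$. Hence
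\begin{equation}
\label{eq:denominator}
\prob\{W\in\dual\}=2^{-k}\sum_{c\in\code}\lambda_\emptyset(c)^T\theta^{\wt(c)}\le2^{-k}(1+\theta^dB)\le2^{1-k}.
\end{equation}

Fix an $i$-set $S$ and $x\in S$. Let $E$ be the event that all $T$ unit vectors lie outside $S$ and that $z_S=e_x$. On this event $W_S=e_x$. Since $1-\gamma\ge\sqrt\theta$,
\begin{equation}
\label{eq:event}
\prob\{E\}=(1-i/n)^T\gamma(1-\gamma)^{i-1}\ge(1-i/n)^T\,\frac{\theta^{d/2}}{n}=\frac{(1-i/n)^T}{n^3B^2}\,.
\end{equation}

Every nonzero $c\in\code$ has $\wt(c_\bS)\ge1$, and at most one has $\wt(c_\bS)\le d/4$. Indeed, if $c$ and $c'$ were two such words, then $c$, $c'$ and $c+c'$ would have total weight at most $2i$ on $S$ and at most $d$ on $\bS$, although $2i+d<3d$. Consequently,
\begin{equation}
\label{eq:numerator}
\prob\{W\in\dual\mid E\}=2^{-k}\sum_{c\in\code}(-1)^{c_x}\lambda_S(c)^T\theta^{\wt(c_\bS)}\ge2^{-k}\big(1-\theta-\theta^{d/4}B\big)\ge\frac{2^{-k}}{n}\,.
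\end{equation}
Let $h$ be distributed as $W$ conditioned on $W\in\dual$. By~\eqref{eq:denominator}--\eqref{eq:numerator}, $\prob\{h_S=e_x\}\ge q_i$. Summing over $x\in S$ gives $(*)$.
\end{IEEEproof}

The choice $\theta=0$ in (A) is uniform sampling. We have left out the finer corrections of~\cite{hsv,ys}, such as sampling without repetition, so those bounds may still be smaller for short codes.

\section{Important Special Cases}

We now choose the parameters in Theorem~\ref{thm:main}. Case (A) lowers the exponent $d$. Below, $(a)_j$ denotes $a(a-1)\cdots(a-j+1)$.

\begin{cor}
\label{cor:d}
Let $\xi=\sqrt{d^3/n}$. Then
\begin{align}
\rho(\code)&\le r+O\big(2^de^{-\xi/3}\ln n\big),\label{eq:third}\\
\rho(\code)&\le r+2^d\ln(2n)\exp\big(-\xi+O(d^2/n+\ln(2+\xi))\big).\label{eq:one}
\end{align}
\end{cor}
\begin{IEEEproof}
Use (A) with $s=d-1$ and $D=\lfloor s/4\rfloor$, and put $G=(1-\theta)\Gamma_s$. By~\eqref{eq:simple}, $\rho(\code)\le r+2^d\ln(2n)/G$. The choice $\theta=0$ gives $G=1$, which settles the case $\xi<8$. So assume $d\ge\xi\ge8$.

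All terms of $\Gamma_s$ are nonnegative, and we keep just one. Let $1\le j\le d/8$ and $\theta=2j/(2j+1)$. Then $j\le D$, $1-4j/s\ge1/3$ and $(1-\theta)\theta^{2j}\ge1/(3ej)$. Also,
\[
\binom{s}{2j}\binom{2j}{j}\frac{\binom{n-2j}{D-j}}{\binom nD}=\frac{(s)_{2j}\,(D)_j\,(n-D)_j}{(j!)^2\,(n)_{2j}}\ge\frac{y_j^{2j}}{(j!)^2}\,,
\]
where we used $d/4-1\le D\le d/4$ and put
\[
y_j=\frac\xi2\Big(1-\frac{2j}d\Big)\sqrt{\Big(1-\frac{4j}d\Big)\Big(1-\frac{d/4+j}{n}\Big)}\,.
\]
Since $j!\le e\sqrt j\,(j/e)^j$, it follows that
\begin{equation}
\label{eq:gain}
G\ge\frac1{200j^2}\Big(\frac{e\,y_j}{j}\Big)^{2j}.
\end{equation}

We always have $y_j\ge\frac\xi2\cdot\frac34\sqrt{\frac12\cdot\frac58}\ge\xi/5$. With $j=\lfloor\xi/8\rfloor$ we obtain $G=\Omega\big(\xi^{-2}(8e/5)^{\xi/4}\big)$. As $\frac14\ln(8e/5)>0.36$, this proves~\eqref{eq:third}.

If $n<16d$, then $\xi<4d^2/n$, and $G=1$ already gives~\eqref{eq:one}. Otherwise take $j=\lfloor\xi/2\rfloor\le d/8$. Then $y_j/j\ge\exp(-O(\sqrt{d/n}))$, and~\eqref{eq:gain} gives $\ln G\ge\xi-O(d^2/n+\ln\xi)$.
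\end{IEEEproof}

If $d=o(n)$ and $n=o(d^3)$, then the factor saved in~\eqref{eq:one} is $e^{(1-o(1))\xi}$.

Case (B) replaces $d$ in the exponent by a function of the dimension.

\begin{cor}
\label{cor:k}
Every code satisfies $\rho(\code)=O(n^54^k)$. If, in addition, $d\ge(1-\eps)n/2$ for some $\eps$ with $1/n\le\eps\le1/16$, and $L=\log(1/\eps)$, then
\begin{equation}
\label{eq:lowrate}
\rho(\code)=O\big(n^7\,2^{(1+4/L)k/L}\big).
\end{equation}
\end{cor}
\begin{IEEEproof}
The first claim is (B) with $T=0$ and $B=2^k$. If $d>n/2$, then $2^k\le2d$ by the Plotkin bound, and~\eqref{eq:lowrate} follows from the first claim. So let $d\le n/2$. Fix $S$ with $0\le|S|<d$, and put $m=n-|S|\ge n/2$.

We first bound a moment of $\lambda_S$. Let $R_j(S)$ be the number of $j$-tuples of coordinates outside $S$ whose unit vectors add up to a word of $\dual$. As in~\eqref{eq:denominator},
\begin{equation}
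\label{eq:moment}
\sum_{c\in\code}\lambda_S(c)^j=2^kR_j(S)/m^j\ge0 .
\end{equation}
Let $b$ be the least odd integer with $b\ge k/L$. Since $\lambda_\emptyset(c)\le\eps$ for $c\ne0$, the positive terms of $\sum_c\lambda_\emptyset(c)^b$ add up to at most $1+2^k\eps^b\le2$. The whole sum is nonnegative, so $\sum_c|\lambda_\emptyset(c)|^b\le4$. From $R_{b+1}(S)\le R_{b+1}(\emptyset)$ and~\eqref{eq:moment} we now get
\begin{equation}
\label{eq:even}
\sum_{c\in\code}|\lambda_S(c)|^{b+1}\le(n/m)^{b+1}\sum_{c\in\code}|\lambda_\emptyset(c)|^{b+1}\le2^{b+3}.
\end{equation}

Next we count the words with $|\lambda_S(c)|\ge2\sqrt\eps$, as in the proof of the Johnson bound. Let $\mathcal A$ be a nonempty set of such words on which $\lambda_S$ has constant sign. Let $z\in\mathbb R^n$ be the average of the vectors $((-1)^{c_1},\dots,(-1)^{c_n})$ over $c\in\mathcal A$. By the Cauchy--Schwarz inequality,
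\[
2\eps\le\frac1{nm}\Big(\sum_{j\in\bS}z_j\Big)^2\le\frac{\|z\|^2}{n}=\frac1{|\mathcal A|^2}\sum_{c,c'\in\mathcal A}\lambda_\emptyset(c+c')\le\frac1{|\mathcal A|}+\eps .
\]
Hence $|\mathcal A|\le1/\eps\le n$, and there are at most $2n$ such words in all.

Put $b'=\lceil(b+3)/(L/2-1)\rceil$ and $T=b+1+b'$. Then~\eqref{eq:even} yields
\[
\sum_{c\in\code}|\lambda_S(c)|^T\le2n+2^{b+3}(2\sqrt\eps)^{b'}\le2n+1 .
\]
So (B) applies with $B=2n+1$, and~\eqref{eq:simple} gives $\rho(\code)=O(n^72^T)$. Finally, $b<k/L+2$ and $L/2-1\ge L/4\ge1$, whence $T\le(1+4/L)k/L+9$.
\end{IEEEproof}

\section{Stopping Redundancy Hierarchy}

When $l<d$, case (A) allows a larger degree $D$, and the saving per coordinate increases.

\begin{theorem}
\label{thm:hier}
If $4\le l\le d$ and $n\ge64d$, then
\[
\rho_l(\code)\le r+2^l\ln(2n)\exp\Big(-l\sqrt{\frac{2d-l}{n}}+O\Big(\frac{ld}{n}+\ln l\Big)\Big).
\]
\end{theorem}
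\begin{IEEEproof}
Use (A) with $s=l-1$, $D=\lfloor(2d-s)/4\rfloor$ and $\theta=1-1/s$. Note that $d/8\le D\le d/2$. The vector $Y$ in~\eqref{eq:qprob} is obtained by adding noise to a vector $Y'$ drawn proportionally to $K_D^2$. The noise vanishes on a given $s$-set $S$ with probability at least $1/2$. Hence $q_s\ge\prob\{Y'_S=e_x\}/(2s)$.

In the function $y\mapsto K_D(e_x,y)$, every character of weight $D-j$ has coefficient $\binom{s-1}{j}-\binom{s-1}{j-1}=(1-2j/s)\binom sj$. By Parseval's identity,
\[
2^s\,\prob\{Y'_S=e_x\}=\sum_{j=0}^{D}\Big(1-\frac{2j}s\Big)^2\binom sj^2\frac{\binom{n-s}{D-j}}{\binom nD}\,.
\]
Keep the term $j=\lfloor s\sqrt{D/n}\rfloor$, for which $j\le s/11$ and $j\le D/2$. Here $\binom sj\ge(s-j)^j/j!$ and
\[
\frac{\binom{n-s}{D-j}}{\binom nD}=\frac{(D)_j\,(n-D)_{s-j}}{(n)_s}\ge\Big(\frac{D-j}{n}\Big)^j\Big(1-\frac{2d}n\Big)^s .
\]
Since $s^2D/n\ge j^2$, this term is at least
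\[
\frac12\Big(\frac{j^j}{j!}\Big)^2\Big(1-\frac js\Big)^{2j}\Big(1-\frac jD\Big)^j\Big(1-\frac{2d}n\Big)^s\ge\exp\big(2j-O(ld/n+\ln l)\big).
\]
Finally, $4D\ge2d-l-2$ implies $2j\ge l\sqrt{(2d-l)/n}-O(1)$. Apply~\eqref{eq:simple}.
\end{IEEEproof}

\section{Tightness of the Bounds}

We start from the count in~\cite[Thm.~5]{sv}. If a vector covers a $\sigma$-set, then $\sigma-1$ elements of the set avoid its support. Therefore a vector of length $n$ and weight at least $w$ covers at most a fraction
\begin{equation}
\label{eq:fraction}
\sigma\,\frac{\binom{n-w}{\sigma-1}}{\binom{n}{\sigma-1}}\le\sigma\min\Big\{\Big(1-\frac wn\Big)^{\sigma-1},\ \Big(1-\frac{\sigma-1}{n}\Big)^{w}\Big\}
\end{equation}
of all $\sigma$-sets. This shows that the leading coefficient in~\eqref{eq:lowrate} cannot be lowered.

\begin{theorem}
\label{thm:bch}
Let $\code$ be the dual of the primitive narrow-sense binary BCH code of length $n=2^m-1$ and designed distance $2t+1$, where $m\to\infty$ and $t=n^{o(1)}$. Then
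\[
\log\rho(\code)=(2+o(1))\,t+O(\log n).
\]
If also $t/\log n\to\infty$, then~\eqref{eq:lowrate} with $\eps=2t\,2^{m/2}/n$ is tight up to a factor $1+o(1)$ in the exponent.
\end{theorem}
\begin{IEEEproof}
For large $m$ we have $k=mt$, and the Carlitz--Uchiyama bound gives $d\ge2^{m-1}-(t-1)2^{m/2}$~\cite[Ch.~9]{ms}. So Corollary~\ref{cor:k} applies with the stated $\eps$. Here $L=(1/2-o(1))m$, and thus $(1+4/L)k/L=(2+o(1))t$.

By the BCH bound, the nonzero words of $\dual$ have weight at least $2t+1$. Taking $\sigma=d-1$ in~\eqref{eq:fraction}, we get $\rho(\code)\ge n^{-1}(1/2+o(1))^{-(2t+1)}$.
\end{IEEEproof}

For general parameters we use random codes. Let $V(n,v)=\sum_{0\le i\le v}\binom ni$. We need the standard estimates
\begin{equation}
\label{eq:volume}
V(n,v)\le(en/v)^v\quad(0<v\le n),\qquad V\big(n,(1-\beta)n/2\big)\le2^ne^{-\beta^2n/2}\quad(\beta\ge0).
\end{equation}
We say that $(n,k,d)$ is in the \emph{Gilbert--Varshamov range} if
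\begin{equation}
\label{eq:gv}
k\ge2\quad\text{and}\quad 2^k\,V(n,d-1)\le2^{n-1}.
\end{equation}
To handle small $k$, we repeat the coordinates of a shorter code.

\begin{lemma}
\label{lm:lower}
Let $(n_0,k,d_0)$ satisfy~\eqref{eq:gv}, and let $w\ge1$ be an integer with $V(n_0,w-1)\le2^{k-1}$. Let $a\ge1$, $n\ge an_0$ and $4\le d\le ad_0$ be integers. Then there is an $[n,k,d]$ code $\code$ such that
\[
\rho_l(\code)\ge\frac1{3\sigma}\Big(1-\frac w{n_0}\Big)^{-(\sigma-1)}
\]
for every $l\le d$ with $\sigma\triangleq\lfloor(l-1)/a\rfloor\ge1$.
\end{lemma}
\begin{IEEEproof}
Take a uniformly random binary $k\times n_0$ matrix. With probability less than $1/2$, some nontrivial combination of its rows has weight below $d_0$. With probability less than $1/2$, its kernel contains a nonzero vector of weight below $w$. So there is an $[n_0,k]$ code $\code_0$ with distance at least $d_0$ and dual distance at least $w$. Let $c$ be a nonzero word of minimum weight in $\code_0$. Since $k\ge2$, we have $\wt(c)\le2n_0/3$.

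Repeat every coordinate $a$ times. Among the copies of the support of $c$, choose $a\wt(c)-d$ coordinates and set them to zero in all codewords. Call all other copies \emph{live}. Append $n-an_0$ zero coordinates. The result is an $[n,k]$ code $\code$ of minimum distance exactly $d$.

For a $\sigma$-set $S_0$ of coordinates of $\code_0$, let $S$ be the set of live copies of its elements. Then $|S|\le l-1$. Also, $S$ is nonempty if $S_0$ is not contained in the support of $c$, which holds for at least a third of the sets $S_0$.

Given $h\in\dual$, add its entries over the live copies of each coordinate. This gives a word $h_0\in\code_0^\perp$, and if $h$ covers $S$, then $h_0$ covers $S_0$. By~\eqref{eq:fraction}, one row serves at most a fraction $\sigma(1-w/n_0)^{\sigma-1}$ of the sets $S_0$. The bound follows.
\end{IEEEproof}

\begin{theorem}
\label{thm:order}
Let $4\le d<n/2$, $\eps=1-2d/n$ and $\Lambda=\min\{k,d\}/\log(2/\eps)$. Every $[n,k,d]$ code satisfies
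\[
\log\rho(\code)\le10\Lambda+O(\log n).
\]
If~\eqref{eq:gv} holds, then some $[n,k,d]$ code satisfies
\[
\log\rho(\code)\ge2^{-12}\Lambda-O(\log n).
\]
\end{theorem}
\begin{IEEEproof}
Put $M=\log(2/\eps)>1$.

\textit{Upper bound.} If $\eps>1/16$, then $M<5$, and Corollaries~\ref{cor:d} and~\ref{cor:k} give $\log\rho(\code)\le\min\{d,2k\}+O(\log n)$, which suffices. Otherwise $1/n\le\eps\le1/16$, and~\eqref{eq:lowrate} gives $\log\rho(\code)\le2.5k/M+O(\log n)$. In this case the Plotkin bound $2^k\le4d\,2^{n-2d}$ implies $k\le d+O(\log n)$, and the claim follows.

\textit{Lower bound.} Let $n_1=\min\{n,64(k+d)\}$ and $\eps_1=1-2d/n_1$. If $n_1<n$, then $\eps_1\ge31/32$. So $\eps_1\ge31\eps/32$ in all cases. We choose $a$, $n_0$ and $d_0$ as follows.

If $k>\eps_1^2n_1/32$, then necessarily $n_1=n$, and we take $a=1$, $n_0=n$, $d_0=d$. Otherwise we take
\[
a=\Big\lfloor\frac{\eps_1^2n_1}{32k}\Big\rfloor,\qquad n_0=\lfloor n_1/a\rfloor,\qquad d_0=\lceil d/a\rceil .
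\]
Then $31k/\eps_1^2\le n_0\le64k/\eps_1^2$, and
\[
d_0-1<(1-\eps_1)(n_0+1)/2\le(1-\eps_1/2)\,n_0/2 .
\]
By~\eqref{eq:volume}, $2^{-n_0}V(n_0,d_0-1)\le e^{-\eps_1^2n_0/8}\le e^{-3k}\le2^{-k-1}$.

Thus in both cases $(n_0,k,d_0)$ satisfies~\eqref{eq:gv}, and we have $d\le ad_0$, $an_0\le n_1$ and $k\le n_0\le70k/\eps^2$. Put $v=k/(32M)$ and $w=\lfloor v\rfloor+1\le n_0$. Since $en_0/v\le2^{13}M/\eps^2\le2^{14M}$, estimate~\eqref{eq:volume} gives $V(n_0,w-1)\le2^{14k/32}\le2^{k-1}$.

Apply Lemma~\ref{lm:lower} with $l=d$, so that $\sigma\ge d/a-1$. We obtain
\[
\ln\rho(\code)\ge\frac{dw}{an_0}-2-\ln(3d).
\]
This also holds when $\sigma=0$, because then $d\le a$ and the right side is negative. Finally,
\[
\frac{dw}{an_0}\ge\frac{dk}{2048(k+d)M}\ge2^{-12}\Lambda .
\]
\end{IEEEproof}

When $d$ is small compared with $n$ and $k$ is unrestricted, the worst-case exponent is close to $d$, and we can estimate the difference. Part~1 below should be compared with Corollary~\ref{cor:d} and Theorem~\ref{thm:hier}.

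\begin{cor}
\label{cor:high}
\mbox{}
\begin{enumerate}
\item If $n\ge64d$, then some code of length $n$ and distance $d$ satisfies, for all $4\le l\le d$,
\[
\rho_l(\code)\ge\frac{2^l}{12l}\exp\Big(-\frac32\,l\sqrt{\frac dn\ln\frac{en}{d}}\Big).
\]
\item If $r\ge16d$, then the largest stopping redundancy $\rho^*$ among codes of redundancy $r$ and distance $d$ satisfies
\[
d-2d\cdot2^{-r/(10d)}-O(\log r)\le\log\rho^*\le d-\frac d3\cdot2^{-2r/d}+O(\log r).
\]
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Suppose that $(n,n-r,d)$ satisfies~\eqref{eq:gv}, and put $\beta=\sqrt{2(r+1)(\ln2)/n}$. By~\eqref{eq:volume}, Lemma~\ref{lm:lower} applies with $a=1$, $n_0=n$, $d_0=d$ and $w=\max\{1,\lceil(1-\beta)n/2\rceil\}$. As $1-w/n\le e^\beta/2$, it gives a code with
\begin{equation}
\label{eq:beta}
\rho_l(\code)\ge2^le^{-\beta l}/(12l),\qquad4\le l\le d .
\end{equation}

For part 1, take $r=\lceil d\log(en/d)\rceil+1$. Then~\eqref{eq:gv} follows from~\eqref{eq:volume}. Since $d\ln(en/d)>20$, we have $\beta^2\le\frac94\cdot\frac dn\ln(en/d)$.

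For the lower bound in part 2, put $z=r/d\ge16$ and $n=\lceil d\,2^{z/2}\rceil$. Then $n-r\ge2$ and $\log V(n,d-1)\le d(z/2+3)\le r-1$, so~\eqref{eq:gv} holds. Moreover, $\beta^2\le1.5z\,2^{-z/2}\le2^{-z/5}$. Now use~\eqref{eq:beta} with $l=d$.

For the upper bound, let $b=\lfloor(d-1)/2\rfloor\ge d/4$. The sphere-packing bound gives $(n/b)^b\le2^r$, so $n\le d\,2^{4z}$. Hence $\ln n=O(r)$ and $\sqrt{d^3/n}\ge d\,2^{-2z}$. Apply~\eqref{eq:third}.
\end{IEEEproof}

\section{Numerical Example}

The constants in Theorem~\ref{thm:main} are meant for long codes. For a short code with known weights it is better to use Lemma~\ref{lm:identity} directly. We do this for the extended $[48,24,12]$ quadratic residue code, a benchmark in~\cite{ys,ysbk}. The code is self-dual, its weights are $0,12,16,\dots,36,48$, and it has $17296$ words of weight $12$~\cite{ms}.

Fix an $11$-set $S$ and $x\in S$. Let $A$ be the number of words $h$ of weight $12$ with $h_S=e_x$. The polynomial
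\[
\Phi(X)=X(X^2-64)(X^2-256),
\]
evaluated at $X=48-2\wt(h)$, equals $480\cdot2^{13}$ at weight $12$, vanishes at weights $16,20,\dots,32$, and is negative at weight $36$. Weights $0$ and $48$ are excluded by $h_S=e_x$. Lemma~\ref{lm:identity} with $g(y)=\Phi\big(9+\sum_{j\in\bS}(-1)^{y_j}\big)$ therefore gives
\begin{equation}
\label{eq:qr}
480A\ge\sum_{c\in\code}(-1)^{c_x}\,b_{\wt(c_\bS)},
\end{equation}
where $b_j$ is the value of $\hat g$ at vectors of weight $j$.

Put $\Delta\Phi(X)=(\Phi(X+1)-\Phi(X-1))/2$. Then $b_j$ is the mean of $\Delta^j\Phi(9+Z)$, where $Z$ is a sum of $37-j$ independent uniform signs. This yields
\[
(b_0,\dots,b_5)=(104760,\ 44280,\ 16560,\ 5040,\ 1080,\ 120),
\]
and $b_j=0$ for $j>5$.

A negative term in~\eqref{eq:qr} comes from a word $c$ with $c_x=1$ and $1\le j\le5$, where $j=\wt(c_\bS)$. Such a word has weight $12$ or $16$.
\begin{itemize}
\item If the weight is $16$, then the support contains $S$. Two such words would be at distance at most $10$, so there is at most one. It contributes $-120$.
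\item If the weight is $12$, then the support contains $\binom{11-j}{6}$ of the $210$ seven-element subsets of $S$ that include $x$. No such subset lies in two words of weight $12$, since these meet in at most six positions. The ratio $b_j/\binom{11-j}{6}$ is largest for $j=1$, where it equals $44280/210$. So these words together contribute at least $-44280$.
\end{itemize}
Hence $A\ge(104760-44280-120)/480=125.75$, that is, $A\ge126$.

Every smaller set extends to an $11$-set. So a uniformly random word of weight $12$ has property $(*)$ with $q_i=126/17296$ for all $i\le11$, and Step~1 of the proof of Theorem~\ref{thm:main} applies. Take $\tau=0$, $u_i=\binom{48}{i}$ and $t=350$. The terms $i=3,\dots,11$ of the sum in~\eqref{eq:main} are at most
\[
7.58,\quad6.23,\quad3.93,\quad1.98,\quad0.82,\quad0.29,\quad0.09,\quad0.03,\quad0.01,
\]
and their total is below $21$. Thus $\rho(\code)\le24+350+20=394$. Table~\ref{tbl} lists the earlier values, as reported in~\cite{ys,ysbk}.

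\begin{table}[h]
\caption{Upper bounds on $\rho(\code)$ for the $[48,24,12]$ code}
\label{tbl}
\centering
\begin{tabular}{lr}
\hline\hline
\cite[Thm.~4]{sv} & 4540385\\
\cite[Thm.~7]{hsv} & 3564\\
\cite[Cor.~2]{ys} & 3515\\
\cite[Table~I]{ysbk}, using a computed stopping set spectrum & 2543\\
\hline
This section & 394\\
\hline\hline
\end{tabular}
\end{table}

\end{document}
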